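\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,listings,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\kw[1]{\mathtt{#1}}
\newcommand\pair[1]{\langle #1\rangle}
\newcommand\bx[1]{\llparenthesis #1\rrparenthesis}
\newcommand\letin[2]{\kw{let}~#1~\kw{in}~#2}
\newcommand\ite[3]{\kw{if}~#1~\kw{then}~#2~\kw{else}~#3}
\newcommand\assert{\kw{assert}}
\newcommand\need{\kw{need}}
\newcommand\stk{\mathcal{E}}
\newcommand\PP{\mathsf{P}}
\newcommand\OO{\mathsf{O}}
\newcommand\cell{\mathsf{cell}}
\newcommand\meth{\mathsf{meth}}
\newcommand\cont{\mathsf{cont}}
\newcommand\out{\mathsf{out}}
\newcommand\SN{\mathit{SN}}
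\newcommand\ZZ{\mathbb{Z}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\Feps{\mathbf{F}_{\varepsilon_0}}

\title{Insistence Thresholds for\\ Recursion-Free Algebraic Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic execution game semantics checks a higher-order library by bounding its call depth and the number of consecutive calls made by its client, called the insistence.
We ask when the second bound can be chosen so that it loses no errors.
We consider recursion-free libraries with local Boolean and integer references, whose unbounded integers are combined by $+,-,\times$ and inspected only by equality assertions. Their interfaces may have any reference-free types.
For every such library and depth bound, we compute a sufficient insistence.
The same argument decides contextual equivalence of assertion-free terms of this language, in contexts with higher-order store and call/cc.
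Without the depth bound, failure against well-bracketed clients is undecidable, but becomes decidable if there is no multiplication and all references are global.
Branching on integer equality causes undecidability at depth one, even without arithmetic.
\end{abstract}

\section{Introduction}

A bounded analysis that reports no error leaves its user with a question: would a larger bound have found one?
In bounded model checking, a bound beyond which the answer is known to be negative is called a \emph{completeness threshold}~\cite{KS03}.
In this paper we look for such thresholds in the symbolic game semantics of Lin and Tzevelekos~\cite{LT20}, where a higher-order library plays against an opponent that stands for all its clients.
Their analysis has two bounds. The first, $k$, limits the depth of nested calls, as any real call stack does. The second, $l$, limits the \emph{insistence} of the opponent, that is, how many calls it makes in a row. Nothing limits the insistence of a real client, so this is the bound one would most like to remove.

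To see the difficulty, consider the following variant of the DAO library of~\cite{LT20}. A client opens an account with $x$ shares at price $p$, and receives a method for cashing them in.
\begin{lstlisting}
import send : int -> unit
public open (x:int, p:int) : (unit -> unit) =
  let bal = ref x in let out = ref 0 in
  fun () -> let a = p * !bal in
            out := !out + a;
            send(a);
            bal := 0;
            assert(!out + p * !bal = p * x)
\end{lstlisting}
With $k=l=2$ we find a reentrant trace, which violates the assertion whenever $px\neq0$:
\begin{align*}
&\mathit{call}\pair{\mathit{open},(x,p)}\cdot \mathit{ret}\pair{\mathit{open},m}\cdot \mathit{call}\pair{m,()}\cdot \mathit{call}\pair{\mathit{send},px}\\
&\qquad\cdot \mathit{call}\pair{m,()}\cdot \mathit{call}\pair{\mathit{send},px}\cdot \mathit{ret}\pair{\mathit{send},()}
\end{align*}
Once lines 6 and 7 are exchanged, the bounded analysis finds nothing. To conclude that no insistence would help, we must account for clients that open any number of accounts, keep all the resulting closures and call them in any order. Both the values of the integer variables and their number are unbounded. Automata-theoretic game semantics copes with many closures but needs finite data~\cite{BM24}, whereas the classical use of Hilbert's basis theorem copes with integers but needs a fixed set of variables~\cite{MS04poly}.

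We show that the two can be handled together. Call a library \emph{algebraic} if it has no recursion, its references hold Booleans or integers and do not cross the interface, and its integers are combined by $+,-,\times$ and inspected only by equality assertions. In particular, it branches only on Booleans. Our contributions are as follows.
\begin{itemize}
\item For every algebraic library and every $k$ we compute an $l$ such that, if the library fails within depth $k$, it does so with insistence at most $l$ (Theorem~\ref{thm:threshold}).
\item We decide contextual approximation and equivalence of assertion-free algebraic terms, at all reference-free types, in contexts with higher-order store and call/cc (Corollary~\ref{cor:ctx}). For terms without control operators, this extends the theorem of Bunting and Murawski~\cite{BM24} from finite data to unbounded integers with polynomial arithmetic.
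\item We show that the two counters play different roles: bounding $l$ alone leaves failure of algebraic libraries undecidable (Theorem~\ref{thm:depth}). Both bounds can be removed for \emph{additive} libraries, the algebraic ones without multiplication or local references (Theorem~\ref{thm:additive}).
\item We show that branching on integer equality rules out a computable threshold, even without arithmetic (Theorem~\ref{thm:tests}). Moreover, local Boolean references already make the threshold too large to be bounded by a provably total function of Peano arithmetic (Theorem~\ref{thm:growth}).
\end{itemize}
The main proof combines the observation that names in recursion-free games form a forest of bounded height, which underlies~\cite{BM24}, with Cohen's argument for finite generation of symmetric ideals~\cite{Cohen67}. Section~\ref{sec:related} discusses these sources. Several proofs are placed in the appendices.

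\section{A Language for Algebraic Libraries}

We work with a fragment of HOLi, the language of~\cite{LT20}, extended with locally created ground references. We keep Booleans and integers apart in order to say which data may influence control.

\subsection{Syntax and operational semantics}

Types, values and terms are given by the following grammars, with the usual simple typing rules.
\begin{align*}
\theta &::= \kw{unit}\mid\kw{bool}\mid\kw{int}\mid\kw{ref~bool}\mid\kw{ref~int}\mid\theta\times\theta\mid\theta\to\theta\\
v &::= ()\mid\kw{tt}\mid\kw{ff}\mid i\mid r\mid f\mid\lambda x.M\mid\pair{v,v}\\
M &::= v\mid x\mid MM\mid\pair{M,M}\mid\pi_jM\mid\letin{x=M}{M}\mid\ite{M}{M}{M}\\
&\qquad\mid M\oplus M\mid\kw{ref}~M\mid{!M}\mid M:=M\mid\assert(M=0)\mid\Omega\mid\bx{M}
\end{align*}
Here $i\in\ZZ$ and $\oplus\in\{+,-,\times\}$, while $r$ ranges over locations and $f$ over names of external methods. Locations and external names are typed, and we call both \emph{atoms}. Conditions have type $\kw{bool}$. The construct $\assert(M=0)$ is primitive, with $M:\kw{int}$; there is no operation from integers to Booleans. The stuck term $\Omega$ stands for divergence. An \emph{evaluation box} $\bx M$ marks a call in progress and occurs only at run time.

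Evaluation contexts $E$ are those of left-to-right call-by-value, and may enter boxes. The pure reductions are:
\begin{gather*}
(\lambda x.M)v\rightsquigarrow\bx{M\{v/x\}}\qquad \bx v\rightsquigarrow v\qquad
\letin{x=v}{M}\rightsquigarrow M\{v/x\}\qquad \pi_j\pair{v_1,v_2}\rightsquigarrow v_j\\
\ite{\kw{tt}}{M}{M'}\rightsquigarrow M\qquad \ite{\kw{ff}}{M}{M'}\rightsquigarrow M'\qquad
i_1\oplus i_2\rightsquigarrow i\quad(i=i_1\oplus i_2)
\end{gather*}
We write $M;M'$ for a $\kw{let}$ with an unused variable, $\assert(M=M')$ for $\assert(M-M'=0)$, and $\need(M)$ for $\ite{M}{()}{\Omega}$. Elements of finite sets are stored in tuples of Boolean references.

\begin{definition}
An \emph{algebraic library} $L$ consists of finitely many abstract method names, global locations with initial values, and public methods. Each public method is a box-free abstraction without free variables, whose atoms are among these names and locations. The types of abstract and public methods contain no $\kw{ref}$. The library is \emph{additive} if it uses neither $\times$ on integers nor the construct $\kw{ref}~M$.
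\end{definition}

As there is no recursion, a private method can be replaced by its defining abstraction. This does not change call depth.

\begin{remark}
Guards that block unless $M\neq0$ can be expressed as far as failure is concerned. Add a global $z$, initially $1$, replace each such guard by $\letin{x=M}{z:={!z}\times x}$, and replace $\assert(M=0)$ by $\letin{x=M}{\assert({!z}\times x=0)}$.
\end{remark}

\subsection{Trace semantics}

The library is the player $P$ and its client is the opponent $O$. It will be convenient to present a game configuration as a finite multiset of \emph{items}:
\begin{itemize}
\item one \emph{control item}, $\PP(\stk,M)$ or $\OO(\stk)$, where $\stk$ is a stack of evaluation contexts;
\item an item $\cell(r,w)$ for each location $r$, holding its value $w$;
\item an item $\meth(u)$ for each method $u$ that has been disclosed to $O$.
\end{itemize}
The initial configuration has $\OO(\varepsilon)$, the global cells and the public methods.

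The \emph{components} of a value are the leaves of its tree of pairs. We let $\out(v)$ consist of an item $\meth(u)$ for each component $u$ of $v$ of function type. An \emph{input} $a$ is a value whose components are $()$, Booleans, integers or external names. We set $(\lambda x.M)@v=M\{v/x\}$ and $f@v=fv$. The rules are in Figure~\ref{fig:game}; each one rewrites one or two items and leaves the others alone.

\begin{figure}[t]
\[
\begin{array}{lrcl}
(\textsc{int}) & \PP(\stk,E[M]) &\to& \PP(\stk,E[M'])\quad\text{if }M\rightsquigarrow M'\\
(\textsc{new}) & \PP(\stk,E[\kw{ref}~w]) &\to& \PP(\stk,E[r]),\ \cell(r,w)\\
(\textsc{get}) & \PP(\stk,E[{!r}]),\ \cell(r,w) &\to& \PP(\stk,E[w]),\ \cell(r,w)\\
(\textsc{set}) & \PP(\stk,E[r:=w']),\ \cell(r,w) &\to& \PP(\stk,E[()]),\ \cell(r,w')\\
(\textsc{chk}) & \PP(\stk,E[\assert(i=0)]) &\to& \PP(\stk,E[()])\\[2mm]
(\textsc{pq}) & \PP(\stk,E[fv]) &\to& \OO(E::\stk),\ \out(v)\\
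(\textsc{pa}) & \PP(\stk,v) &\to& \OO(\stk),\ \out(v)\\
(\textsc{oq}) & \OO(\stk),\ \meth(u) &\to& \PP(\stk,\bx{u@a}),\ \meth(u)\\
(\textsc{oa}) & \OO(E::\stk) &\to& \PP(\stk,E[a])
\end{array}
\]
\caption{Internal steps (top) and moves (bottom). In (\textsc{new}), $r$ is fresh. In (\textsc{oq}) and (\textsc{oa}), $a$ is any input of the expected type whose names are fresh and distinct.}\label{fig:game}
\end{figure}

\begin{definition}
A run \emph{fails} if it has a (\textsc{chk}) step with $i\neq0$. Its \emph{depth} is the largest number of boxes in any of its control items. Attach each (\textsc{oq}) move to the latest unanswered (\textsc{pq}) move, or to the top level if there is none. The \emph{insistence} of the run is the largest number of moves attached to the same place. We say that $L$ \emph{fails} (\emph{within depth $k$}, or \emph{within $(k,l)$}) if it has a failing run from its initial configuration (of depth at most $k$, and in the last case of insistence at most $l$).
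\end{definition}

\begin{remark}
Depth and insistence are the counters of~\cite{LT20} and, as in the symbolic semantics there, $O$ plays only fresh names. Our runs continue past a violated assertion, which makes no difference to whether one occurs. We also let $O$ call one of its own names after $P$ has handed it back. Such a call merely returns control and $O$'s own values to $O$. Deleting all these calls, together with the steps that serve them, preserves failure and increases neither depth nor length. Theorem~\ref{thm:threshold} bounds the length of a run, so it holds under either convention.
\end{remark}

The game above is \emph{well-bracketed}. For clients with call/cc we use the \emph{unbracketed} game, in which $O$ may answer any call any number of times. It has no stack, and (\textsc{pq}) and (\textsc{oa}) become:
\[
\PP(E[fv])\to\OO,\ \cont(E),\ \out(v)\qquad\qquad \OO,\ \cont(E)\to\PP(E[a]),\ \cont(E).
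\]
Games are well-bracketed unless we say otherwise.

To define \emph{traces}, give each $\meth$ and $\cont$ item a fresh label on creation; public methods are labelled by their names. Labels are not part of items. An $O$-move records its kind, the label of the item used (if any) and its input. A $P$-move records its kind, the name $f$ called and the label of the new $\cont$ item (if any), and the value $v$ with labels in place of its function components. The trace of a run is the sequence of these records.

\section{Symbolic Semantics}

No rule of Figure~\ref{fig:game} looks at an integer in order to decide whether it applies. Symbolic execution therefore needs no path conditions, and its symbolic values are polynomials. We isolate this structure, as we shall use it again for pairs of libraries.

Fix a finite ranked alphabet and finitely many infinite sorts of atoms. An \emph{item} is now any finite tree over the alphabet whose leaves may also be atoms or integers. Its size is its number of nodes. A \emph{state} is a finite multiset of items. A \emph{skeleton} $T$ is a state with pairwise distinct indeterminates in place of its integers. We write $X_T$ for the set of these, and $T[\vec\imath\,]$ for the state obtained by giving them values $\vec\imath$. Renamings of atoms always preserve sorts.

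\begin{definition}
A \emph{rule} $(A,B,C)$ consists of a skeleton $A$ with one or two items, a finite multiset $B$ of items with polynomials from $\ZZ[X_A\cup Y]$ in place of integers, and a finite set $C\subseteq\ZZ[X_A\cup Y]$ of \emph{checks}. Here $Y$ is a finite set of \emph{input} indeterminates. A \emph{polynomial system} is a set of rules such that, for each $s$, the rules whose left-hand items have size at most $s$ are finitely many up to renaming and can be computed from $s$.
\end{definition}

To apply a rule, we rename its atoms injectively so that those not in $A$ are fresh, give integer values to $X_A\cup Y$, and replace the resulting instance of $A$ in the current state by that of $B$. The step \emph{errs} if some check has a non-zero value. A state \emph{errs within $n$ steps} if a run from it of length at most $n$ has a step that errs.

The game of an algebraic library is a polynomial system on well-typed items, with atoms sorted by type. The alphabet is finite because reduction substitutes only closed values, and so needs no new variables or types. The only check is the integer in (\textsc{chk}), so erring means failing. To restrict to depth $k$, we discard the rules that produce a control item with more than $k$ boxes.

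\begin{definition}
A state or skeleton is \emph{$h$-narrow} if its items have size at most $h$ and its atoms can be arranged in a forest, with at most $h$ atoms on each branch, so that the atoms of each item lie on a single branch.
\end{definition}

Deleting a node from a forest, and passing its children to its parent (or making them roots), preserves ancestry among the other nodes. Hence we may use forests with superfluous atoms, and sub-multisets of $h$-narrow states are $h$-narrow.

\subsection{Complete analysis for libraries}

\begin{theorem}[Threshold]\label{thm:threshold}
Given an algebraic library $L$ and a bound $k$, one can compute $N$, independent of the integer constants in $L$, such that the following are equivalent:
\begin{enumerate}
\item $L$ fails within depth $k$;
\item $L$ has a failing run of depth at most $k$ and length at most $N$;
\item $L$ fails within $(k,N)$.
\end{enumerate}
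Failure of algebraic libraries within a given depth is decidable. So is their failure in the unbracketed game, with no bounds.
\end{theorem}
\begin{proof}
Take $h$ from Lemma~\ref{lem:narrow}, and $N$ from Theorem~\ref{thm:stab} applied to the game restricted to depth $k$. Neither depends on the integers in $L$. This gives 1 to 2, while 2 to 3 and 3 to 1 are immediate. Statement 2 is decidable by Lemma~\ref{lem:ideals}(1). The unbracketed game is treated in the same way.
\end{proof}

The proof rests on two results. The first concerns the shape of games (see Appendix~\ref{app:narrow}), and the second is proved in the next subsection.

\begin{lemma}[Narrowness]\label{lem:narrow}
Given an algebraic library $L$ and $k$, one can compute $h$, independent of the integer constants in $L$, such that all configurations reachable within depth $k$ are $h$-narrow. The same holds for all reachable configurations of the unbracketed game.
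\end{lemma}

\begin{theorem}[Stabilisation]\label{thm:stab}
Given a polynomial system and $h$, one can compute $N$ with the following property. If all states reachable from $\rho$ are $h$-narrow and some run from $\rho$ errs, then $\rho$ errs within $N$ steps.
\end{theorem}

\begin{remark}\label{rem:loops}
Lemma~\ref{lem:narrow}, and hence Theorem~\ref{thm:threshold}, remain true if libraries may contain $\kw{while}$ loops with Boolean conditions. The extra argument is at the end of Appendix~\ref{app:narrow}. Our other results concern the language without loops.
\end{remark}

\subsection{Stabilisation}

A \emph{symbolic run} from a skeleton $T$ applies rules with polynomials in place of integers, using new input indeterminates at each step. Each check met along the run is then a polynomial in the input indeterminates, with coefficients in $\ZZ[X_T]$. Let
\[
J_n(T)\subseteq\QQ[X_T]
\]
be the ideal generated by all these coefficients, over all symbolic runs from $T$ of length at most $n$. Up to the choice of fresh names there are finitely many such runs, so we can compute generators. Clearly $J_n(T)\subseteq J_{n+1}(T)$.

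An \emph{embedding} $\varphi$ of $T$ in $U$ is an injective renaming of atoms and indeterminates such that $\varphi(T)$ is a sub-multiset of $U$.

\begin{lemma}\label{lem:ideals}
Let $T,U$ be skeletons.
\begin{enumerate}
\item $T[\vec\imath\,]$ errs within $n$ steps iff some generator of $J_n(T)$ is non-zero at $\vec\imath$.
\item If $\varphi$ embeds $T$ in $U$ then $\varphi(J_n(T))\subseteq J_n(U)$.
\item $J_n(U)$ is generated by the ideals $J_n(T)$, for $T\subseteq U$ with at most $2n$ items.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, left-hand sides have distinct indeterminates, so the runs from $T[\vec\imath\,]$ are exactly the instances of the symbolic runs from $T$. Once $\vec\imath$ is substituted, a check vanishes on all integer inputs iff all its coefficients are zero.
For 2, rename a run from $T$ by $\varphi$, choosing its fresh names outside $U$, and leave the other items of $U$ untouched.
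For 3, a run of length at most $n$ consumes at most $2n$ of the original items of $U$. It is also a run from those items alone, with the same checks.
\end{proof}

For a fixed $T$ the chain $J_n(T)$ stabilises by Hilbert's basis theorem. We need one index that works for all narrow skeletons, however many variables they have. The argument follows Cohen~\cite{Cohen67}.

\begin{lemma}\label{lem:uniform}
For each polynomial system and each $h$, there is $n$ such that $J_n(T)=J_{n+1}(T)$ for all $h$-narrow skeletons $T$.
\end{lemma}
\begin{proof}
Suppose that for every $n$ there is an $h$-narrow $T_n$ with $J_n(T_n)\neq J_{n+1}(T_n)$.

We first turn $T_n$ into an ordered tree. Take a forest witnessing narrowness, label its atoms by their sorts and add a root. Attach each item as a leaf under its deepest atom, or under the root if it has no atoms. Label this leaf with the \emph{pattern} of the item, obtained by erasing its indeterminates and replacing each atom by its level in the tree. There are finitely many patterns, as sizes and levels are at most $h$. Order the children of each node arbitrarily.

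Next, order $X_{T_n}$ by reading the leaves from left to right, and each item from left to right. Order monomials lexicographically; this is a well-order. Choose $p_n\in J_{n+1}(T_n)\setminus J_n(T_n)$ with least possible leading monomial $\mu_n$. Then
\begin{equation}\label{eq:lm}
\text{no element of $J_n(T_n)$ has leading monomial $\mu_n$,}
\end{equation}
since subtracting a scalar multiple of such an element from $p_n$ would contradict minimality. Add to the label of each item the vector of exponents that its indeterminates have in $\mu_n$. Call the resulting tree $t_n$.

Let $\Lambda$ be the set of item labels, ordered by equality on patterns and componentwise on exponents. It is a well-quasi-order by Dickson's lemma. Let $\Sigma$ be the finite set of sorts together with a root label, ordered by equality, and put
\[
W_0=\Lambda,\qquad W_{j+1}=\Lambda\uplus(\Sigma\times W_j^*),
\]
where sequences are ordered by subsequence embedding. Each $W_j$ is a well-quasi-order by Higman's lemma~\cite{Higman52}. All $t_n$ lie in $W_{h+1}$, so $t_i\leq t_j$ for some $i<j$.

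This gives an injective map from the nodes of $t_i$ to those of $t_j$ that preserves the root, parents, left-to-right order, sorts and patterns, and does not decrease exponents. Let $\varphi$ act on atoms by this map, and send the indeterminates of each item to those in the same positions of its image. The atoms of an item are its ancestors at the levels named in its pattern, and the map preserves ancestors and levels. Hence $\varphi$ embeds $T_i$ in $T_j$. Moreover, $\varphi$ preserves the order of indeterminates, and $\varphi(\mu_i)$ divides $\mu_j$.

By Lemma~\ref{lem:ideals}(2), $\varphi(p_i)\in J_{i+1}(T_j)\subseteq J_j(T_j)$. Its leading monomial is $\varphi(\mu_i)$. Multiplying it by $\mu_j/\varphi(\mu_i)$ contradicts~\eqref{eq:lm} for $n=j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
For $n=0,1,\dots$, test whether $J_{n+1}(T)\subseteq J_n(T)$ for all $h$-narrow $T$ with at most $2(n+1)$ items. Up to renaming there are finitely many such $T$, and they can be listed. Each test thus amounts to finitely many ideal membership problems in finitely many variables, which are decidable using Gr\"obner bases. By Lemma~\ref{lem:uniform} some test succeeds, say at $N$. By Lemma~\ref{lem:ideals}(2,3), we then have $J_{N+1}(U)=J_N(U)$ for every $h$-narrow $U$. So, by Lemma~\ref{lem:ideals}(1), an $h$-narrow state that errs within $N+1$ steps errs within $N$ steps.

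Now take a shortest erring run from $\rho$. If it had more than $N$ steps, the state with $N+1$ steps to go would be $h$-narrow, and the rest of the run could be shortened.
\end{proof}

\section{Equivalence of Libraries}

Two libraries that have played the same trace have created their closures at the same moves. Their configurations can therefore share a forest, and comparing their outputs is a matter of polynomial checks.

\begin{theorem}[Trace inclusion]\label{thm:incl}
Given assertion-free algebraic libraries $L_1,L_2$ with the same interface, it is decidable whether every unbracketed trace of $L_1$ is an unbracketed trace of $L_2$.
\end{theorem}
\begin{proof}
Assume the locations of the libraries are disjoint. We define a polynomial system with items
\[
\OO,\quad\PP(M_1,M_2),\quad\meth(u_1,u_2),\quad\cont(E_1,E_2),\quad\cell(r,w).
\]
Its initial state has $\OO$, the cells of both libraries, and their public methods in pairs. Call a term \emph{ready} if it is a value or has the form $E[fv]$. The rules are as follows.
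\begin{itemize}
\item An $O$-move gives the same input to both halves of a $\meth$ or $\cont$ item.
\item In $\PP(M_1,M_2)$, internal steps are applied to $M_1$ until it is ready, and then to $M_2$.
\item Suppose $M_1$ is ready. If $M_2=E[\Omega]$, or if $M_2$ is ready but the two moves differ in their kind, in the name called or in a Boolean component, there is a rule with check $1$ and empty right-hand side.
\item Otherwise, when both are ready, they move together. Corresponding function components are paired, as are the two contexts of a call. The checks are the differences of corresponding integer components.
\end{itemize}
Until it errs, this system runs both libraries along a common trace, and it can follow every common trace. After a common trace the libraries allow the same $O$-moves. After an $O$-move each is deterministic up to fresh names and, by Lemma~\ref{lem:lineage} in Appendix~\ref{app:narrow}, reaches a ready term or some $E[\Omega]$. So a shortest trace of $L_1$ that is not a trace of $L_2$ consists of a common trace and a $P$-move that $L_2$ does not match. Such a trace exists iff the system errs.

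By Lemma~\ref{lem:product} in Appendix~\ref{app:narrow}, the reachable states are $h$-narrow for a computable $h$. Theorem~\ref{thm:stab} and Lemma~\ref{lem:ideals}(1) then decide whether the system errs.
\end{proof}

Let HOSC be the simply typed call-by-value language with recursion, integer arithmetic and comparisons, general references and call/cc. Jaber and Murawski~\cite{JM21} prove that, for HOSC terms $\Gamma\vdash M_1,M_2:\theta$ with no reference or continuation types in $\Gamma$ and $\theta$, contextual approximation coincides with inclusion of their unbracketed traces.

\begin{corollary}\label{cor:ctx}
Let $\Gamma\vdash M_1,M_2:\theta$ be terms of our language without atoms, boxes or assertions, where $\Gamma$ and $\theta$ contain no reference types. Contextual approximation and equivalence of $M_1$ and $M_2$ in HOSC contexts are decidable.
\end{corollary}
\begin{proof}
Abstracting over $\Gamma$ and a dummy argument preserves and reflects approximation, so we may assume that each $M_j$ is a closed abstraction. View it as a library with one public method. Its traces in~\cite{JM21} differ from ours in two ways. They begin with a fixed move that discloses the method. They also attach a fresh continuation name to each $O$-call, and repeat it on the $P$-returns that answer that call. As our terms have no control operators, the call being answered is determined by the preceding trace. Hence the two notions of inclusion agree, and Theorem~\ref{thm:incl} applies.
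\end{proof}

\begin{example}
The corollary covers the following equivalent terms of type $\kw{int}\to\kw{unit}\to\kw{int}$. Each lets a context create any number of generators of consecutive squares.
\begin{align*}
&\lambda x.\,\letin{n=\kw{ref}~x}{\lambda().\,(n:={!n}+1;\ {!n}\times{!n})}\\
&\lambda x.\,\letin{s=\kw{ref}\,(x\times x)}{\letin{d=\kw{ref}\,(x+x+1)}{\lambda().\,(s:={!s}+{!d};\ d:={!d}+2;\ {!s})}}
\end{align*}
\end{example}

\section{Limits of the Analysis}

\subsection{Removing the depth bound}

In the well-bracketed game, the depth bound in Theorem~\ref{thm:threshold} is essential. We use a result on \emph{one-dimensional pushdown vector addition systems with resets}. Such a system has finite control, a stack and a counter in $\mathbb N$. An action $(q,x,q')$ performs one instruction $x$: a push, a pop, an increment, a decrement or a reset to $0$. Schmitz and Zetzsche~\cite[Theorem~1]{SZ19} show that it is undecidable whether a control state $t$ is reachable from a control state $s$ with empty stack and counter $0$. (Their actions perform sequences of instructions, which can be split using extra states.)

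\begin{theorem}\label{thm:depth}
It is undecidable whether an algebraic library fails, and also whether it fails with insistence at most $1$. Equality of well-bracketed trace sets of assertion-free algebraic libraries is undecidable too. All three statements hold with first-order interfaces and global references only.
\end{theorem}
\begin{proof}
Given a system, take an abstract method $\mathit{cb}:\kw{unit}\to\kw{unit}$ and globals $\mathit{st}:=s$, $n:=0$ and $z:=1$. For an action $\alpha=(q,x,q')$, let $D_\alpha$ be $\need({!\mathit{st}}=q);\mathit{st}:=q'$, followed by
\[
n:={!n}+1,\qquad\quad (z:={!z}\times{!n};\ n:={!n}-1)\qquad\text{or}\qquad n:=0
\]
if $x$ is an increment, a decrement or a reset respectively. The public methods are:
\[
\begin{array}{ll}
\lambda().\,D_\alpha;\mathit{cb}() & \text{for each counter action $\alpha$,}\\
\lambda().\,D_\alpha;\mathit{cb}();D_\beta;\mathit{cb}() & \text{for each push $\alpha$ and pop $\beta$ of the same symbol,}\\
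\lambda().\,D_\alpha;\mathit{cb}();\Omega & \text{for each push $\alpha$,}\\
\lambda().\,\need({!\mathit{st}}=t);\assert({!z}=0). &
\end{array}
\]
In any run, the actions executed follow the control graph. Bracketing ensures that each pop matches the latest unmatched push. Finally, $z$ is non-zero iff no decrement has been made at $n=0$. So failure implies that $t$ is reachable.

Conversely, a sequence of actions whose pops are all matched is either empty, or $\alpha w$ with $\alpha$ a counter action or an unmatched push, or $\alpha w\beta w'$ with $\beta$ matching $\alpha$. By induction, $O$ realises it with at most one call, playing $w$ and $w'$ inside the callbacks. After the last action of a run that reaches $t$, a callback has just been opened, and $O$ calls the last method there. The insistence is $1$.

For traces, compare the two libraries in which the assertion is replaced by $!z$ and by $0$.
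\end{proof}

The reduction needs multiplication, and additive libraries behave differently. The reason, proved in Appendix~\ref{app:additive}, is that their clients need very little memory. It is enough to keep the first closure received of each syntactic shape and, at any moment, just one more.

\begin{theorem}\label{thm:additive}
Failure of additive libraries is decidable. Consequently, for an additive library $L$ one can compute $k$ and $l$ such that $L$ fails iff it fails within $(k,l)$.
\end{theorem}

\subsection{Tests and the size of thresholds}

Branching on integer equality, together with addition, would encode counter machines directly. In fact the addition is not needed, since a library can make its client keep a successor relation in closures.

\begin{theorem}\label{thm:tests}
Extend the language with an equality test from integers to Booleans. Then failure within depth $1$ is undecidable, even for libraries without arithmetic, local references or abstract methods.
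\end{theorem}

Finally, the thresholds of Theorem~\ref{thm:threshold} can be very large. We refer to~\cite{Schmitz16} for the fast-growing complexity class $\Feps$.

\begin{theorem}\label{thm:growth}
Failure of algebraic libraries within depth $1$ is $\Feps$-hard, even if integers occur only in $\assert(1=0)$. No function $g$ that is provably total in Peano arithmetic has the property that every algebraic $L$ that fails within depth $1$ fails within $(1,g(|L|))$.
\end{theorem}

Both proofs are in Appendix~\ref{app:lower}.

\section{Related Work}\label{sec:related}

Lin and Tzevelekos~\cite{LT20} introduce the two counters and prove that bounding both makes their semantics terminate. They suggest overapproximation as a route to unbounded verification, which is also the route of soft contract verification~\cite{NGTV18}. The equivalence checkers SyTeCi~\cite{Jaber20} and Hobbit~\cite{KLT22} treat integers symbolically. These techniques accept integer tests, and so apply to programs that ours does not, but they are not decision procedures for programs with unbounded arithmetic.

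In algorithmic game semantics, nested data was used for fragments of ML by Cotton-Barratt et al.~\cite{CHMO15}. The work closest to ours is that of Bunting and Murawski~\cite{BM24}, who decide equivalence of recursion-free programs with first-order references and finite base types in HOSC contexts. We take from this line of work the idea of arranging names in a forest of bounded height. Their programs may themselves use continuations, which ours may not. Baldacchino and Murawski~\cite{BaM26} extend the automata-theoretic approach to loops. To our knowledge, Corollary~\ref{cor:ctx} is the first decidability result for stateful programs at unrestricted type order that allows unbounded integers with addition and multiplication. Narrowness is also a form of the depth-boundedness studied by Meyer~\cite{Meyer08} for the $\pi$-calculus.

On the algebraic side, M\"uller-Olm and Seidl~\cite{MS04poly} verify polynomial identities by a backward chain of ideals, and Benedikt et al.~\cite{BDSW17} apply the method to polynomial automata, with a lower bound from reset counters. Both have a fixed set of variables. The use of Higman's lemma on leading monomials is due to Cohen~\cite{Cohen67} and was rediscovered in~\cite{AH07,HS12}. Ghosh and Lasota~\cite{GL24} extend it to well-quasi-ordered structures of variables. Ghosh and Lopez~\cite{GLo25} compute the corresponding Gr\"obner bases and apply them to orbit-finite polynomial automata. Lemma~\ref{lem:uniform} is an instance of this phenomenon, and we claim no new commutative algebra. Our contribution is to show that open higher-order games, and products of two such games, have the required form. Because their rules are local, ordinary Gr\"obner bases suffice to detect stabilisation.

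Theorem~\ref{thm:additive} reduces unboundedly many closures to the first-order setting of~\cite{MS04aff}. Theorems~\ref{thm:depth} and~\ref{thm:growth} are reductions from the results of~\cite{SZ19} and~\cite{DT16}, which carry the difficulty of those lower bounds.

\section{Future Directions}

We have not proved an upper bound to match Theorem~\ref{thm:growth}. That theorem also uses local references, so the growth of thresholds with global references only, as in HOLi itself, remains open. Another open case lies between Theorems~\ref{thm:depth} and~\ref{thm:additive}: unbounded depth for libraries with local references and no multiplication. Finally, we have not implemented our procedure, and its enumeration of all narrow skeletons would be impractical. A tool would instead generate skeletons backwards from the assertions. It would be interesting to learn how soon the ideals stabilise for the accounting invariants of real contracts.

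\appendix

\section{Narrowness of Games}\label{app:narrow}

We follow the history of a single term, forgetting the store and everything else that happens in the game. Define $\rhd$ on well-typed terms without free variables by the following clauses, where freshness of atoms is not required.
\begin{enumerate}
\item[(i)] $M\rhd M'$ if an internal rule of Figure~\ref{fig:game} takes the running term $M$ to $M'$, for some contents of the store.
\item[(ii)] $E[fv]\rhd v$, and $E[fv]\rhd E[a]$ for each input $a$ of the right type.
\item[(iii)] $v\rhd\bx{u@a}$ for each function component $u$ of $v$ and each input $a$ of the right type.
\end{enumerate}
A \emph{lineage} of $L$ is a $\rhd$-chain that starts at a public method of $L$.

\begin{lemma}\label{lem:lineage}
Given an algebraic library $L$, one can compute $b$, independent of its integer constants, such that every lineage has at most $b$ terms, each of size at most $b$.
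\end{lemma}
\begin{proof}
Let $\SN$ be the set of terms that start no infinite $\rhd$-chain. We show that it contains every term, by reducibility in the style of~\cite{LS05}. For base and reference types, let $\mathcal V_\theta$ contain all values of type $\theta$. For the other types, and for contexts and terms, set:
\begin{align*}
\mathcal V_{\theta\times\theta'}&=\{\pair{v,v'}\mid v\in\mathcal V_\theta,\ v'\in\mathcal V_{\theta'}\} &
\mathcal K_\theta&=\{E\mid\forall v\in\mathcal V_\theta.\ E[v]\in\SN\}\\
\mathcal V_{\theta\to\theta'}&=\{u\mid\forall v\in\mathcal V_\theta.\ u@v\in\mathcal T_{\theta'}\} &
\mathcal T_\theta&=\{M\mid\forall E\in\mathcal K_\theta.\ E[M]\in\SN\}
\end{align*}
Then $\mathcal V_\theta\subseteq\mathcal T_\theta$. Also, $\mathcal T_\theta$ is closed under boxing, since $E\in\mathcal K_\theta$ implies $E[\bx\bullet]\in\mathcal K_\theta$.

We prove by induction on types that (a) all inputs of type $\theta$ are in $\mathcal V_\theta$, and (b) $\mathcal V_\theta\subseteq\SN$, that is, $\bullet\in\mathcal K_\theta$. Values of base or reference type have no successors, and the successors of a pair of values are those of its two halves. This leaves $\theta\to\theta'$. For (a), take $v\in\mathcal V_\theta$ and $E\in\mathcal K_{\theta'}$. The successors of $E[fv]$ are $v$ and the terms $E[a]$, which are in $\SN$ by (b) at $\theta$ and (a) at $\theta'$. For (b), a successor $\bx{u@a}$ of $u\in\mathcal V_{\theta\to\theta'}$ is in $\mathcal T_{\theta'}$ by (a) at $\theta$, and hence in $\SN$ by (b) at $\theta'$.

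Next, by induction on $M:\theta$, we have $M\sigma\in\mathcal T_\theta$ for every substitution $\sigma$ of values from the sets $\mathcal V$ for its free variables. Variables, constants and locations are immediate, external names are covered by (a), and $E[\Omega]$ has no successor. An abstraction lies in the appropriate $\mathcal V$ by the induction hypothesis.
For $M_1M_2$ with $M_1:\theta'\to\theta$, take $E\in\mathcal K_\theta$, $u\in\mathcal V_{\theta'\to\theta}$ and $v\in\mathcal V_{\theta'}$. The term $E[uv]$ either is $E[u@v]$ or has $E[\bx{u@v}]$ as its only successor, so it is in $\SN$. Thus $E[u\,\bullet]\in\mathcal K_{\theta'}$, so $E[u\,(M_2\sigma)]\in\SN$. Thus $E[\bullet\,(M_2\sigma)]\in\mathcal K_{\theta'\to\theta}$, so $E[(M_1M_2)\sigma]\in\SN$.
For the remaining constructs, the same reasoning lets us assume that the evaluated subterms are values in the sets $\mathcal V$. A pair of these is in $\mathcal V$. A $\kw{let}$ or a conditional steps to a term covered by the induction hypothesis. A projection, box, arithmetic operation, store operation or assertion steps only to values in $\mathcal V$.

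By (b), every public method is therefore in $\SN$. Now erase integers and atoms from terms, keeping their types. The erased successors of a term depend only on the erased term, are finitely many, and can be computed. An infinite erased chain would lift to an infinite chain. By K\"onig's lemma the erased lineages form finitely many finite trees, which we can construct in order to read off $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
Along a run, we assign lineages as follows. The running term $M$ has one that ends in $M$. Each stored context $E$ has one that ends in some $E[fv]$. Each disclosed method has one that ends in a value of which it is a component. Initially, each public method is its own lineage. An internal step extends the lineage of the running term by (i). At (\textsc{pq}), the stored context inherits this lineage, and the disclosed methods receive its extension by $E[fv]\rhd v$. At (\textsc{pa}), the disclosed methods inherit it. At (\textsc{oq}) and (\textsc{oa}), the new running term receives the lineage of the method or context used, extended by (iii) or (ii). In particular all these terms and contexts have size at most $b$, whatever the depth of the run.

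We also build a forest of atoms, and give each assigned lineage a path from a root that contains all the atoms in that lineage. We start with a single path through the $g$ global locations and abstract names of $L$. When a lineage is extended by a term containing newly created atoms, we hang these atoms one below another from the end of its path, and give the longer path to the extended lineage. An extension adds at most $b$ atoms, so branches have at most $g+b^2$ atoms.

The atoms of each $\meth$, $\cont$ and $\cell$ item now lie on one branch. In the unbracketed game so do those of the control item, which settles that case with $h=g+b^2+b+2$.

In the well-bracketed game, every context on the stack contains the box opened by its (\textsc{oq}) move. Within depth $k$ the stack therefore has at most $k$ contexts, and the control item has size at most $c=(k+1)(b+2)$. Delete its atoms from the forest and put them in a chain above all remaining roots. The atoms of every item then lie on one branch, so $h=g+b^2+c$ suffices.
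\end{proof}

\begin{lemma}\label{lem:product}
The reachable states of the system in the proof of Theorem~\ref{thm:incl} are $h$-narrow for a computable $h$.
\end{lemma}
\begin{proof}
Let $b$ work for both libraries and let $g$ count their atoms together. Assign lineages to the two halves of each paired item as above, but give the item a single path that contains the atoms of both. Every paired item produced by a rule descends from one paired item on its left-hand side. It inherits that item's path, extended by the newly created atoms occurring in either half. Each of its two lineages is extended at most $b$ times, and each extension adds at most $b$ atoms. So branches have at most $g+2b^2$ atoms, and items have size at most $2b+1$.
\end{proof}

\paragraph{Loops (Remark~\ref{rem:loops}).}
For $W=\kw{while}~M~\kw{do}~M'$, use a run-time term $\kw{again}(W)$ and the reductions
\[
W\rightsquigarrow\ite{M}{(M';\kw{again}(W))}{()}\qquad\qquad\kw{again}(W)\rightsquigarrow W.
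\]
Include only the first of these in $\rhd$. In Lemma~\ref{lem:lineage}, $\kw{again}(W)$ then behaves like $\Omega$, and the case of $W$ follows from those of conditionals and $\kw{let}$.

An occurrence of $\kw{again}(W)$ is created by unfolding some $E[W]$, and is never part of a value. For as long as it remains in a lineage, all steps take place in the hole of $E$. So when it becomes the redex, the running term is $E[\kw{again}(W)]$, and $E[W]$ occurs earlier in its lineage. At that step we cut the lineage and its path back to this earlier point. The rest of the proof of Lemma~\ref{lem:narrow} is unchanged.

\section{Additive Libraries}\label{app:additive}

Let $L$ be additive. The \emph{shape} of a term is obtained by erasing its integers and external names, keeping their types. We regard each public method as having a shape of its own. There are finitely many locations and, by Appendix~\ref{app:narrow}, reachable terms have size at most $b$. So there is a computable finite set containing all shapes that occur. Since the identity of external names never affects which rule applies, we can treat a method as a shape together with a vector of integers. This vector does not change after disclosure.

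The \emph{default} method of a shape is the first one of that shape to be disclosed, with ties broken by position. A \emph{thrifty} opponent keeps the default methods and one \emph{spare} method. At each $P$-move it may overwrite the spare with a method just disclosed. It calls only methods that it currently keeps.

\begin{lemma}\label{lem:thrifty}
If an additive library fails, then it fails against a thrifty opponent.
\end{lemma}
\begin{proof}
Fix a failing run, in which step $t$ leads from configuration $t$ to configuration $t+1$. Identify each disclosed method by the step and position of its disclosure. A \emph{choice} $\chi$ assigns to each (\textsc{oq}) step a previously disclosed method, of the same shape as the one originally called. Keeping all inputs as they were, each choice gives a run with the same shapes and Boolean stores. Let $x_t(\chi)$ be the vector of all integers in its configuration $t$. It depends only on the values of $\chi$ at steps before $t$.

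A non-default call at step $s$, to a method disclosed at step $u$, has \emph{span} $[u,s]$. Call a choice \emph{thrifty} if its spans are pairwise disjoint; a thrifty opponent can then play it. The value tested by an assertion at step $t$ is a coordinate of $x_t$, so it suffices to prove the following by induction on $t$.
\begin{quote}
If $F$ is affine and $F(x_t(\chi))\neq0$ for some $\chi$, then $F(x_t(\psi))\neq0$ for some thrifty $\psi$ that makes only default calls from step $t$ on.
\end{quote}
Let $\chi_s$ agree with $\chi$ before step $s$ and make default calls from then on. If $F(x_t(\chi_0))\neq0$ we are done. Otherwise, as $x_t(\chi_t)=x_t(\chi)$, there is $s<t$ with $F(x_t(\chi_s))\neq F(x_t(\chi_{s+1}))$. At step $s$, then, $\chi$ calls a non-default method $m$, disclosed at some step $u<s$. Let $m_0$ be the default of the same shape.

Take any $\psi$ that makes only default calls from step $s$ on, and let $\psi'$ differ from it only by calling $m$ at step $s$. The vectors $x_{s+1}(\psi')$ and $x_{s+1}(\psi)$ differ by a fixed linear image of the difference between the vectors of $m$ and $m_0$. Both of these are part of $x_{u+1}(\psi)$. Since $L$ is additive and all later calls are default, $x_t$ is obtained from $x_{s+1}$ by an affine map that does not depend on $\psi$. Hence there is a linear function $H$ such that, for all such $\psi$,
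\[
F(x_t(\psi'))-F(x_t(\psi))=H(x_{u+1}(\psi)).
\]
The right-hand side is non-zero for $\psi=\chi_s$. As $u+1\leq s<t$, the induction hypothesis gives a thrifty $\psi$, with only default calls from step $u+1$ on, for which it is non-zero. Step $u$ is a $P$-move, so all spans of $\psi$ end before $u$. Therefore $\psi'$ is thrifty too. At least one of $F(x_t(\psi))$ and $F(x_t(\psi'))$ is non-zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
M\"uller-Olm and Seidl~\cite{MS04aff} compute the affine relations valid at each point of a program that has recursive procedures, global and local variables, affine and nondeterministic assignments, and nondeterministic branching. We express the game against thrifty opponents as such a program.

Its global variables hold the integer cells and the vectors of the default and spare methods. The remaining global information ranges over a finite set of states $q$: the Boolean cells, the set of shapes disclosed, and the shape of the spare. For each $q,q'$ there is a procedure $\mathit{Opp}_{q,q'}$, which models $O$ receiving control in state $q$ and making calls until it answers in state $q'$. Its program points pair a state with the shape of the running term, or with a blank when it is $O$'s turn. Its local variables hold the integers of the running term. Internal steps, (\textsc{oq}) and (\textsc{pa}) become affine assignments, with nondeterministic assignments for inputs. A (\textsc{pq}) move that leads to state $q_1$ records the disclosed methods, calls $\mathit{Opp}_{q_1,q_2}$ for a guessed $q_2$, and continues from $q_2$ with (\textsc{oa}). The main procedure initialises the globals and calls $\mathit{Opp}_{q_0,q_0}$, where $q_0$ is the initial state.

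By Lemma~\ref{lem:thrifty}, $L$ fails iff $x=0$ is invalid at some program point whose running term is $E[\assert(x=0)]$. It does not matter whether inputs range over $\ZZ$ or $\QQ$, since along a fixed path $x$ is an affine function of them. This decides failure. If $L$ fails, a search finds a failing run and hence $k$ and $l$. Otherwise any bounds will do.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
We reduce from halting of two-counter machines. The library has integer globals $x,y,\mathit{cur},\mathit{new},\mathit{last},c_1,c_2$, all initially $0$, a Boolean $\mathit{ok}$, initially $\kw{ff}$, and Booleans for the control state of the machine. Three public methods let the client extend a list of distinct integers:
\begin{align*}
\mathit{propose}&=\lambda z.\ \mathit{new}:=z;\ \mathit{cur}:=0\\
\mathit{scan}&=\lambda().\ \need({!\mathit{ok}}\land{!x}={!\mathit{cur}}\land{!\mathit{cur}}\neq{!\mathit{new}});\ \mathit{cur}:={!y}\\
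\mathit{extend}&=\lambda().\ \need({!\mathit{cur}}={!\mathit{last}}\land{!\mathit{cur}}\neq{!\mathit{new}});\\
&\qquad\quad\letin{a={!\mathit{last}}}{\letin{a'={!\mathit{new}}}{}}\\
&\qquad\quad \mathit{last}:=a';\ \lambda().\,(x:=a;\ y:=a';\ \mathit{ok}:=\kw{tt})
\end{align*}
Between calls, there are pairwise distinct integers $a_0=0,a_1,\dots,a_n$ such that:
\begin{itemize}
\item $\mathit{last}$ holds $a_n$, and the closures returned so far load exactly the pairs $(a_i,a_{i+1})$, for $i<n$;
\item if $\mathit{ok}$ holds $\kw{tt}$, then $(x,y)$ holds one of these pairs;
\item $\mathit{cur}$ holds some $a_i$, and $\mathit{new}$ holds none of $a_0,\dots,a_{i-1}$.
\end{itemize}
This is true initially, and each of the three methods and each closure preserves it. In particular, the guard of $\mathit{extend}$ and the last clause ensure that the new integer differs from all the old ones. The client can make $n$ as large as it wishes, by proposing an unused integer and scanning the list.

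We represent the counter value $i$ by $a_i$. Each instruction is a public method that checks and updates the control state. An increment of $c_j$ also runs $\need({!\mathit{ok}}\land{!x}={!c_j});c_j:={!y}$. A decrement runs $\need({!\mathit{ok}}\land{!y}={!c_j});c_j:={!x}$, a zero test runs $\need({!c_j}=0)$, and halting runs $\assert(1=0)$. By the invariant, every completed instruction is a correct step of the machine. Conversely, a halting computation can be simulated once $n$ exceeds all its counter values. No method makes a call, so all runs have depth at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
A \emph{nested counter system} rewrites finite unordered trees of height at most $d$, labelled in a finite set $Q$. A rule $((q_0,\dots,q_i),(q'_0,\dots,q'_j))$, with $i,j\leq d$, selects a path from the root labelled $q_0,\dots,q_i$, and relabels its nodes at levels $t\leq\min(i,j)$ by $q'_t$. If $j<i$, it deletes the subtree at the path's node of level $j+1$. If $j>i$, it appends new nodes labelled $q'_{i+1},\dots,q'_j$ to the path. Coverability asks whether a given tree can reach a tree from which a given target is obtained by deleting subtrees. It is $\Feps$-complete~\cite[Theorem~2]{DT16}.

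We may assume that the initial tree is a single node and that the goal is a root label $q_f$. Indeed, extra rules can build the initial tree, and can match and delete the nodes of the target, along depth-first traversals. They mark the current path and keep the position of the traversal in the root.

We represent a node by references holding an element of $Q\cup\{\mathit{dead}\}$. The root $r_0$ is global, and there is one abstract method $\mathit{send}:(\kw{unit}\to\kw{unit})\to\kw{unit}$. By downward induction on $i$, we define a term $D_\delta(r_0,\dots,r_i)$ for each rule $\delta$ as above. It does the following.
\begin{enumerate}
\item It uses $\need$ to check that each $r_t$ holds $q_t$, and sets $r_t:=q'_t$ for $t\leq\min(i,j)$.
\item If $j<i$, it sets $r_{j+1}:=\mathit{dead}$.
\item If $j>i$, it allocates $r_{i+1},\dots,r_j$ holding $q'_{i+1},\dots,q'_j$. Then, for each $t$ with $i<t\leq j$ and each rule $\delta'$ whose left-hand side has length $t+1$, it calls $\mathit{send}(\lambda().D_{\delta'}(r_0,\dots,r_t))$.
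\end{enumerate}
The public methods are $\lambda().D_\delta(r_0)$ for the rules with $i=0$, and $\lambda().\,\need({!r_0}=q_f);\assert(1=0)$. The library has at most exponential size, which $\Feps$-hardness allows.

Within depth $1$, $O$ can only respond to $\mathit{send}$ by returning, so calls are atomic. Between calls, the nodes with no $\mathit{dead}$ label on their path from the root form a tree, and $O$ holds a method for each node and each rule of the matching length. The completed calls of these methods perform exactly the steps of the system on this tree. Hence the library fails within depth $1$ iff $q_f$ is reachable.

For these libraries, exhaustive search decides failure within $(1,l)$ in time elementary in $|L|+l$. Every provably total function of Peano arithmetic belongs to a level $\alpha<\varepsilon_0$ of the fast-growing hierarchy~\cite{FW98}. A function $g$ as in the statement would thus place an $\Feps$-hard problem in some $\mathbf F_\beta$ with $\beta<\varepsilon_0$. This contradicts the strictness of these classes~\cite{Schmitz16}.
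\end{proof}

\end{document}
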